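# Secretary Problem with Predictions Used Only for Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Known secretary algorithms with per-candidate predictions feed those predictions into the hiring decision, and their worst-case guarantees fall below the classical $1/e$. This paper asks what predictions are worth when they may influence only the interview schedule, while the committee runs Dynkin's rule unchanged. We give an explicit schedule that correlates the arrival times of the three top-predicted candidates and keeps each individual arrival time uniform. The best candidate is hired with probability at least $1/e$ on every instance. The guarantee rises to $3/(2e)\approx0.552$ if the top two candidates are predicted correctly, and to $1-1/e\approx0.632$ if the top three are. All three constants are optimal, and the last is optimal even among adaptive algorithms that use a predicted ranking in their hiring decisions. At robustness $1/e$, scheduling only the top-predicted candidate gains nothing, while scheduling three is as good as scheduling everyone.

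## 1 INTRODUCTION

In the secretary problem, a committee interviews candidates one at a time and must accept or reject each on the spot. Dynkin's rule passes over the first $1/e$ fraction of the interviews and then hires the first candidate who beats all earlier ones. Under random arrivals it finds the best candidate with probability at least $1/e$, and no larger constant is possible for all pool sizes.

Yiming (2026) and Karisani et al. (2026) observe that predictions available in advance can also be used to arrange the interviews. Their algorithms use predictions twice: to place the top-predicted candidate, and to decide whom to hire. They are optimal under perfect predictions, but their worst-case guarantees drop to $0.229$ and $0.262$.

We isolate the first use. Suppose that a scheduler sees the predictions but the committee does not, perhaps because screening scores are withheld from interviewers to avoid biasing them.

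> *How much can the scheduler help a committee that runs Dynkin's rule, without giving up any of the $1/e$ guarantee?*

We answer this question exactly. One schedule has the following three properties.

- **Robustness:** The best candidate is hired with probability at least $1/e$, whatever the predictions.
- **Consistency:** The probability is $1-1/e$ when the predicted ranking is correct. Only its first three entries need to be correct.
- **Smoothness:** The probability is at least $3/(2e)$ when only the first two entries are correct. An explicit bound tracks its decay as the predicted runners-up fall in the true ranking.

We prove matching upper bounds, which also determine the value of each scheduled candidate.

| Top-predicted candidates scheduled | 0 | 1 | 2 | 3 | all |
|---|---|---|---|---|---|
| Best consistency at robustness $1/e$, as $n\to\infty$ | $1/e$ | $1/e$ | $3/(2e)$ | $1-1/e$ | $1-1/e$ |

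The predictions are more useful to the scheduler than they would be to the committee. Given the same three names under random arrivals, no comparison-based algorithm with robustness $1/e$ has asymptotic consistency above $0.566$.

## 2 RELATED WORKS

### 2.1 Secretary problem

The classical rule is due to Dynkin (1963); see Ferguson (1989) for its history. We use the continuous-time form of Bruss (1984). Our bounds for one and two scheduled candidates add up robustness constraints with nonnegative weights, in the spirit of the linear programming method of Buchbinder et al. (2014).

### 2.2 Secretary problem with predictions

Fujii and Yoshida (2023) introduced per-candidate value predictions and obtained robustness $0.215$ with perfect consistency. Balkanski et al. (2024) added the fairness requirement that the best candidate be hired with constant probability. Under random arrivals, the optimal robustness with perfect consistency is now known to be about $0.306$ (Chen and Tang, 2026; Balkanski et al., 2026).

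We study the opposite end of the trade-off, where no robustness may be lost. Randomizing between a $0.306$-robust algorithm and Dynkin's rule guarantees robustness of only about $0.342$ at consistency $1-1/e$, and no gain at robustness $1/e$. When the maximum value is predicted (Antoniadis et al., 2023), the trade-off of Balkanski et al. (2026) likewise gives no gain at robustness $1/e$. They do approach consistency $2/e$ with a different kind of advice, which predicts the realized arrival position of the best candidate.

### 2.3 Secretary problem with order

The closest works are Yiming (2026) and Karisani et al. (2026), from which we take the model of scheduling selected candidates among uniform arrivals. Both schedule one candidate, and both suggest that scheduling more would add little to their perfectly consistent algorithms. In our setting, the entire gain comes from scheduling more than one.

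Kesselheim et al. (2015) study which non-uniform orders allow constant worst-case guarantees. Pinsky (2022) studies arrival orders biased by the true ranking. Neither considers a schedule designed from a possibly wrong ranking.

## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Candidates and Predictions.** There are $n\ge3$ candidates with distinct positive values, fixed before the schedule is drawn. The best is $i^*$. We label the candidates $1,\dots,n$ in decreasing order of prediction. The prediction is *correct to depth $d$* if candidates $1,\dots,d$ are the $d$ best, in that order.

**Arrival Process.** A *schedule* is a joint distribution of arrival times $t_1,\dots,t_n\in[0,1]$, together with a rule for ordering ties. It *appoints* a set $K$ if the times outside $K$ are uniform, mutually independent, and independent of the times in $K$.

**Hiring Rule.** Let $\tau=1/e$ and $u=1-\tau$. Candidate $i$ is *early* if $t_i\le\tau$ and *late* otherwise. Dynkin's rule hires the first late candidate who is the best so far. It hires $i^*$ exactly when $i^*$ is late and the best of its predecessors, if there is one, is early.

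**Objective.** *Success* means hiring $i^*$. Robustness is the least success probability over all instances. Consistency is the least success probability over instances with correct predictions. A lower bound on success probability is also a lower bound on the competitive ratio $\mathbb E[\text{hired value}]/v_{i^*}$.

**Notation.** For $t\in[\tau,1]$, put $w(t)=\tau/t$ and $b(t)=1+\ln t$. Both functions take values in $[0,1]$, and

$$\int_\tau^1 w=\int_\tau^1 b=\tau,\qquad \int_\tau^1 wb=\frac\tau2. \tag{1}$$

## 4 ALGORITHM MOTIVATION

In a large randomly ordered pool, a best candidate arriving at time $t>\tau$ is reached with probability $w(t)$. We want to raise this probability on the predicted ranking without lowering it on any other.

**Helping the Favorite.** If candidates 1 and 2 are the two best, the committee succeeds whenever 1 is late and 2 is early. It fails whenever both are late and 2 comes first. We therefore never make both early, and we put 1 first when both are late. Using negative correlation while preserving marginals is the idea behind antithetic sampling (Hammersley and Morton, 1956).

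**Protecting the Others.** Putting 1 before 2 could hurt candidate 2, or a stronger candidate who arrives between them. To prevent this, we draw $t_1$ uniformly from $[0,t_2]$ whenever 2 is late. At any time $t\le t_2$, candidate 1 then looks like any other candidate: if it has arrived, its arrival time is uniform on $[0,t]$.

### 4.1 Why Three Candidates?

When 1 and 2 are both late, a weaker candidate may be hired before either arrives. We prevent this by making candidate 3 early in that case. To keep $t_3$ uniform, candidate 3 must then be late more often in the other cases. We spread this extra probability so that, given any late arrival time of 1 or of 2, candidate 3 is late with probability at most $u$.

## 5 ALGORITHM

Define

$$Z=\int_\tau^1\big(\min\{w,u\}+\min\{b,u\}\big)\,dt,\qquad \lambda=u/Z.$$

We have $w(t)\ge u$ exactly when $t\le\tau/u$, and $b(t)\ge u$ exactly when $t\ge e^{-\tau}$. Subtracting the two excesses from (1) gives

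$$Z=2\tau-\tau\big(\ln(1/u)-\tau\big)-\big(e^{-\tau}-u\big)=0.6422\ldots>0.6321\ldots=u.$$

Hence $\lambda<1$, and the following schedule is well defined.

**Algorithm 1** THREE-APPOINTMENTS

1. Draw $t_2\sim\mathcal U(0,1)$.
2. If 2 is late, draw $t_1\sim\mathcal U(0,t_2)$. Otherwise draw $t_1$ from the density $b(t)/\tau$ on $(\tau,1]$.
3. Declare candidate 3 late with probability
   - $\lambda\min\{1,u/w(t_2)\}$ if 1 is early and 2 is late;
   - $\lambda\min\{1,u/b(t_1)\}$ if 2 is early and 1 is late;
   - $0$ if both are late.
4. Using fresh randomness, draw $t_3\sim\mathcal U(\tau,1)$ if 3 was declared late, and $t_3\sim\mathcal U(0,\tau)$ otherwise.
5. Draw all remaining times independently from $\mathcal U(0,1)$, and run Dynkin's rule.

## 6 ANALYSIS OF THE SUCCESS PROBABILITY

**Theorem 1.** *For every $n\ge3$, Algorithm 1 succeeds with probability at least*

- *$1/e$ on every instance;*
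- *$3/(2e)$ if the prediction is correct to depth 2;*
- *$1-1/e$ if the prediction is correct to depth 3.*

*The first two bounds also hold if only candidates 1 and 2 are appointed, using steps 1 and 2.*

*Proof.* Lemmas 4 and 5 below give the first bound, according to whether $i^*$ is appointed. Lemma 6 gives the other two. If candidate 3 is not appointed, the same proofs apply with its terms omitted. □

For the analysis, append an infinite decreasing sequence of unappointed candidates, all worse than the real ones. Success in this *padded* instance implies success in the original one, because a real best predecessor of $i^*$ remains its best predecessor. For $t>\tau$, define

$$h_j(t)=\mathbf 1\{t_j\le\tau\}-w(t)\,\mathbf 1\{t_j<t\}.$$

**Lemma 1** (Success formula). *List the appointed candidates other than $i^*$ as $j_1,j_2,\dots$ in decreasing order of true value. Let $g_l$ count the unappointed candidates, other than $i^*$, who are better than $j_l$. Given the appointed times and $t_{i^*}=t>\tau$, the padded success probability is*

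$$w(t)+\sum_l(1-t)^{g_l}H_l(t),\qquad H_l(t)=\mathbf 1\{t_{j_1},\dots,t_{j_{l-1}}>t\}\,h_{j_l}(t). \tag{2}$$

*Proof.* Given which candidates arrive before $t$, each unappointed one among them is early with probability $w(t)$. This proves the formula when no appointed candidate precedes $i^*$.

Otherwise, let $j_l$ be the first listed candidate who does. Only the $l$-th summand can be nonzero. With probability $(1-t)^{g_l}$, the best predecessor is $j_l$, and success means $t_{j_l}\le\tau$. With the remaining probability, the best predecessor is unappointed, and success has probability $w(t)$. □

**Lemma 2** (Properties of the schedule). *Under Algorithm 1:*

*(a) each of $t_1,t_2,t_3$ is uniform on $[0,1]$;*

*(b) at least one of the candidates $1,2,3$ is early;*

*(c) $\Pr[3\text{ is late}\mid t_i=s]\le u$ for $i\in\{1,2\}$ and $s>\tau$.*

*Proof.* The time $t_2$ is uniform by construction. The density of $t_1$ at $s\le\tau$ is $\int_\tau^1dx/x=1$. At $s>\tau$, the event that 2 is early contributes $b(s)$, and the event that 2 is late contributes $\int_s^1dx/x=1-b(s)$. Thus $t_1$ is uniform, and for $s>\tau$,

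$$\Pr[2\text{ early}\mid t_1=s]=b(s),\qquad \Pr[1\text{ early}\mid t_2=s]=w(s). \tag{3}$$

By step 3, the probability in (c) is $\lambda\min\{b(s),u\}$ for $i=1$ and $\lambda\min\{w(s),u\}$ for $i=2$. Both are at most $u$.

Candidate 3 is late only when exactly one of 1 and 2 is late, which proves (b). Integrating the two expressions above therefore gives $\Pr[3\text{ late}]=\lambda Z=u$. By step 4, $t_3$ is uniform. □

**Lemma 3** (Pair inequality). *For distinct $i,j\in\{1,2,3\}$ and $\tau<t\le s\le1$,*

$$\mathbb E[h_j(t)\mid t_i=s]\ge0.$$

*Proof.* First suppose that the conditional law of $t_j$ has density at most 1 on $(\tau,1]$. Then it gives probability at least $\tau$ to $[0,\tau]$ and at most $t-\tau$ to $(\tau,t)$. The conditional expectation is therefore at least

$$(1-w(t))\,\tau-w(t)(t-\tau)=0. \tag{4}$$

We now consider the possible pairs.

- **Case $(i,j)=(1,2)$.** Candidate 2 is early or arrives after $s$, so $h_2(t)\ge0$.
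- **Case $(i,j)=(2,1)$.** The time $t_1$ is uniform on $[0,s]$, so the expectation is $\tau/s-(\tau/t)(t/s)=0$.
- **Case $j=3$.** The conditional density of $t_3$ on $(\tau,1]$ is $\Pr[3\text{ late}\mid t_i=s]/u\le1$, so (4) applies.
- **Case $i=3$.** By step 4, conditioning on $t_3=s$ affects $t_j$ only through the event that 3 is late. By Bayes' rule and Lemma 2, the conditional density of $t_j$ at $x>\tau$ is $\Pr[3\text{ late}\mid t_j=x]/u\le1$. Again (4) applies. □

Since $t_{i^*}$ is uniform, (1) and (2) show that the padded success probability is

$$\Phi=\tau+\sum_l\int_\tau^1(1-t)^{g_l}\,\mathbb E[H_l(t)\mid t_{i^*}=t]\,dt. \tag{5}$$

**Lemma 4** (Case 1: $i^*\in\{1,2,3\}$). $\Phi\ge1/e$.

*Proof.* There are two summands in (5). The first is nonnegative by Lemma 3 with $s=t$. If the indicator in $H_2(t)$ equals 1, then $i^*$ and $j_1$ are both late. By Lemma 2(b), $j_2$ is early, so $H_2(t)=1-w(t)\ge0$. □

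**Lemma 5** (Case 2: $i^*\notin\{1,2,3\}$). $\Phi\ge1/e$.

*Proof.* The appointed times are independent of $t_{i^*}$, and there are three summands. The first is zero because $t_{j_1}$ is uniform. For the second, Lemma 3 gives

$$\mathbb E[H_2(t)]=\int_t^1\mathbb E[h_{j_2}(t)\mid t_{j_1}=s]\,ds\ge0.$$

If the indicator in $H_3(t)$ equals 1, then $j_1$ and $j_2$ are late. Hence $j_3$ is early and $H_3(t)\ge0$. □

**Lemma 6** (Gain from good predictions). *Suppose $i^*=1$, and candidates 2 and 3 have true ranks $p$ and $q$, with $p<q$. Then*

$$\Phi=\tau+\int_\tau^1(1-w(t))\Big[b(t)(1-t)^{p-2}+(1-b(t))(1-t)^{q-3}\Big]dt. \tag{6}$$

*In particular, $\Phi\ge3/(2e)$ if $p=2$, and $\Phi=1-1/e$ if $(p,q)=(2,3)$.*

*Proof.* Here $g_1=p-2$ and $g_2=q-3$. Condition on $t_1=t>\tau$. By (3), candidate 2 is early with probability $b(t)$, and then $(H_1,H_2)=(1-w(t),0)$. Otherwise 2 arrives after $t$ and 3 is early, so $(H_1,H_2)=(0,1-w(t))$. This proves (6).

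For $p=2$, (1) gives $\Phi\ge\tau+\int_\tau^1(1-w)b=3\tau/2$. If also $q=3$, the bracket equals 1 and $\Phi=\tau+(u-\tau)=u$. □

### 6.1 Results and Worst-Case Analysis

Formula (6) gives the following lower bounds, rounded down, when the favorite is the best candidate.

| True ranks of candidates 2 and 3 | $(2,3)$ | $(2,4)$ | $(2,\text{any})$ | $(3,4)$ |
|---|---|---|---|---|
| Success probability | 0.632 | 0.580 | 0.551 | 0.432 |

The worst case is attained when the top two candidates are swapped. The committee then succeeds exactly when candidate 1 is early, which has probability $1/e$.

## 7 OPTIMALITY

### 7.1 One or Two Candidates

The next theorem lets the scheduler choose all $n$ arrival times. The scheduler therefore also controls how many interviews the committee passes over, so the theorem covers every cutoff rule.

**Theorem 2.** *Let $S_n$ be schedules for $n$ candidates under which Dynkin's rule has robustness at least $1/e-o(1)$. Put $\gamma_1=1/e$ and $\gamma_2=3/(2e)$. For each $d\in\{1,2\}$, some instance correct to depth $d$ has success probability at most $\gamma_d+o(1)$. If $S_n$ appoints only candidates $1,\dots,d$, its consistency is at most $\gamma_d+o(1)$.*

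*Proof.* The first claim follows from Lemmas 7–9, applied to an arbitrary subsequence. For the second, the unappointed times are exchangeable, so all instances correct to depth $d$ have the same success probability. □

Call candidates $3,\dots,n$ *ordinary*, and rank them uniformly at random. A *placement* puts each of 1 and 2 either at a fixed true rank or below all ordinary candidates. Robustness applies to the average success probability of every placement.

**Lemma 7** (Limit schedule). *Along a subsequence, the success probability of every placement converges to the value obtained by averaging (2) over a single limit schedule that appoints 1 and 2. Terms belonging to a bottom-ranked candidate are omitted. The limit schedule specifies whether a candidate at time exactly $\tau$ is early, and which of 1 and 2 comes first in a tie.*

*Proof.* Let $N=n-2$. Record the following data:

- the fraction $\sigma$ of ordinary candidates who are early;
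- the fraction $s_i$ of ordinary candidates who precede $i$, for $i=1,2$;
- whether each of 1 and 2 is early, and which comes first.

These data lie in a compact space, so their laws converge along a subsequence.

Place both 1 and 2 at the bottom. Given the arrival times, the success probability is $\sigma\sum_{m=\sigma N}^{N-1}1/m$ if $\sigma>0$, and at most $1/N$ otherwise. This equals $\sigma\ln(1/\sigma)+o(1)$ uniformly. That function has its unique maximum $1/e$ at $\tau$, so robustness forces $\sigma=\tau$ almost surely in the limit.

Now fix any placement and condition on arrival times with $\sigma\ge\tau/2$. Suppose $i^*$ is late and has $m$ ordinary predecessors. Given the set of their ranks, the best of them is early with probability $\sigma N/m$. For fixed $g$, the $g$ best ordinary candidates other than $i^*$ all follow $i^*$ with probability $(1-m/N)^g+o(1)$, uniformly in $m$. If $i^*$ is ordinary, its position among the ordinary candidates is uniform.

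The argument of Lemma 1 therefore applies, up to a uniform $o(1)$, with cutoff $\sigma$ and times $s_1,s_2$. The resulting expression, integrated over $t$ when $i^*$ is ordinary, is bounded and continuous in the recorded data. Weak convergence proves the claim. □

We now work in the limit schedule and write $t_i$ for $s_i$. Let $\eta_i$ indicate that $i$ is early, so that $h_i(t)=\eta_i-w(t)\mathbf 1\{t_i<t\}$. Write $i\prec j$ if $i$ comes before $j$.

**Lemma 8** (Individual arrival times are forced). *For each $i\in\{1,2\}$ there is $\kappa\in[0,1]$ such that $i$ is early with probability $\kappa\tau$, has density $\kappa$ on $(\tau,1)$, and arrives at time 1 with probability $1-\kappa$. Moreover,*

$$\mathbb E[w(t_i);\ i\text{ late}]=\tau,\qquad \mathbb E[h_i(t)]=0\quad(\tau<t<1). \tag{7}$$

*In particular, the placement with 1 first and 2 at the bottom has limiting success probability $1/e$.*

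*Proof.* Put the other candidate at the bottom. Giving $i$ rank 1, or rank $g+2$, yields the constraints

$$\mathbb E[w(t_i);\ i\text{ late}]-\tau\ge0,\qquad \int_\tau^1(1-t)^g\,\mathbb E[h_i(t)]\,dt\ge0\quad(g\ge0). \tag{8}$$

For every outcome of the schedule,

$$\mathbf 1\{i\text{ late}\}\,w(t_i)+\int_\tau^1\frac{h_i(t)}{t}\,dt=\tau.$$

Indeed, the integral equals $\tau$ if $i$ is early, and $\tau-w(t_i)$ if $i$ is late. Since $\sum_{g\ge0}(1-t)^g=1/t$ uniformly on $[\tau,1]$, the left sides in (8) sum to zero. Each must therefore be zero.

The bounded function $\mathbb E[h_i(t)]$ is thus orthogonal to all polynomials, so it vanishes almost everywhere. Equivalently,

$$\Pr[t_i<t]=\frac t\tau\Pr[i\text{ early}]$$

for almost every $t\in(\tau,1)$. By monotonicity this holds for every such $t$. Take $\kappa=\Pr[i\text{ early}]/\tau$. □

**Lemma 9** (Two correct predictions). *The placement with 1 first and 2 second has limiting success probability at most $3/(2e)$.*

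*Proof.* Write $w_i=w(t_i)$ when $i$ is late, and $\ell=\ln(1/t_2)$ when 2 is late. By (2), the probability in question is $\mathbb E[X]$, where

$$X=\mathbf 1\{1\text{ late}\}\big(w_1+\eta_2-w_1\mathbf 1\{2\prec1\}\big).$$

We add two families of robustness constraints.

- **Candidate 2 is best and candidate 1 has rank $g+2$.** By (2) and (7),
$$\mathbb E\big[(1-t_2)^g\big(\eta_1-w_2\mathbf 1\{1\prec2\}\big);\ 2\text{ late}\big]\ge0.$$
Summing over $g\ge1$ with weights $1/g$ gives $\mathbb E[Y]\ge0$, where
$$Y=\mathbf 1\{2\text{ late}\}\,\ell\,\big(\eta_1-w_2\mathbf 1\{1\prec2\}\big).$$

- **Candidates 2 and 1 have ranks $g+2$ and $g+3$.** By (2) and (7),
$$\int_\tau^1(1-t)^g\,\mathbb E\big[\mathbf 1\{t_2>t\}h_1(t)\big]dt\ge0.$$
Summing over $g\ge0$ gives $\mathbb E[W]\ge0$, where
$$W=\int_\tau^1\mathbf 1\{t_2>t\}\frac{h_1(t)}t\,dt.$$

Direct evaluation gives the following values.

| Outcome | $X$ | $Y$ | $W$ |
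|---|---|---|---|
| 2 early | at most $1$ | $0$ | $0$ |
| 2 late, 1 early | $0$ | $\ell(1-w_2)$ | $w_2-\ell$ |
| both late, $1\prec2$ | $w_1$ | $-\ell w_2$ | $w_2-w_1$ |
| both late, $2\prec1$ | $0$ | $0$ | $0$ |

Each of the two middle rows sums to $w_2(1-\ell)=w(t_2)b(t_2)\ge0$. By Lemma 8 and (1),

$$\begin{aligned}\mathbb E[X]\le\mathbb E[X+Y+W]&\le\Pr[2\text{ early}]+\mathbb E[w(t_2)b(t_2);\ 2\text{ late}]\\&=\kappa\tau+\kappa\frac\tau2+(1-\kappa)\tau\ \le\ \frac{3\tau}2.\qquad\square\end{aligned}$$

### 7.2 Three or More Candidates

We now allow any hiring rule. The algorithm sees identities and may choose each interview adaptively.

**Theorem 3.** *Suppose an algorithm either (i) observes numerical values but is given only a predicted ranking, or (ii) is given predicted values but observes only relative ranks. Then its consistency $c$ and robustness $r$ satisfy $c+r\le1$, whether they are measured by success probability or by competitive ratio. Conversely, for every $r\in[0,1/e]$, three appointments and Dynkin's rule achieve robustness $r$ and consistency $1-r$.*

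*Proof.* We use the standard averaging argument for the game of guessing the larger of two numbers (see Cover, 1987, for the game). Fix $1\ge v_3>\dots>v_n$ and $L>1$. For $k=1,\dots,J$, let $I_k$ have $(v_1,v_2)=(L^{k+1},L^k)$, and let $I_k'$ have these two values swapped. The predicted ranking is correct on $I_k$.

In case (i), the algorithm behaves identically on all these instances until it interviews 1 or 2. Let $a_i$ be the probability that it reaches $i$ as the first of the two. Let $\alpha_i(k)\le a_i$ be the probability that it does so and hires $i$ on seeing the value $L^k$. The success probabilities on $I_k$ and $I'_k$ are at most

$$\alpha_1(k+1)+a_2-\alpha_2(k)\qquad\text{and}\qquad\alpha_2(k+1)+a_1-\alpha_1(k).$$

Their sum over $k$ telescopes to at most $(J+1)(a_1+a_2)\le J+1$. On each instance, the competitive ratio exceeds the success probability by at most $1/L$. Hence $c+r\le1+1/J+2/L$, and we let $J,L\to\infty$.

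In case (ii), use only $I_1$ and $I_1'$, with the values of $I_1$ as the prediction. The first of the two candidates has the same relative rank in both instances, so $\alpha_i(1)=\alpha_i(2)$. The two success probabilities sum to at most 1, and we let $L\to\infty$.

For the converse, run Algorithm 1 with probability $er$. Otherwise set $t_2=0$ and $t_1=1$, which always succeeds under a correct prediction. The robustness is at least $r$, and the consistency is $er(1-1/e)+(1-er)=1-r$. □

### 7.3 Comparison with Random Order

**Theorem 4.** *Suppose arrivals are uniformly random. Consider an algorithm that is given only the ordered list of the three top-predicted candidates, and that observes identities and relative ranks. If its robustness is at least $1/e-o(1)$, its consistency is at most $0.566+o(1)$.*

*Proof.* Rank the other $n-3$ candidates uniformly at random, and first put $1,2,3$ at the bottom. The algorithm then acts as a randomized classical stopping rule on the others, with success probability within $o(1)$ of optimal.

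We use the classical backward induction (Ferguson, 1989). Hiring a best-so-far candidate at fraction $t$ of the sequence is worth $t$. The optimal continuation value converges uniformly to $V(t)$, where $V(t)=\tau$ for $t\le\tau$ and $V(t)=t\ln(1/t)$ otherwise.

The algorithm's shortfall from the optimum is at least the expected loss at its first disagreement with the optimal rule. Up to $o(1)$, that loss is $|t-V(t)|$ at a best-so-far candidate, and $V(t)$ if it hires someone who cannot be best. Fix $\delta>0$. Before time $1-\delta$, these losses are bounded away from zero, except at a best-so-far arrival within $\delta$ of $\tau$. Such an arrival has probability $O(\delta)+o(1)$. Thus the algorithm agrees with the optimal rule up to time $1-\delta$ with probability $1-O(\delta)-o(1)$.

The optimal rule's stopping time has limiting density $\tau/t^2$ on $(\tau,1)$. Letting $\delta\to0$, the algorithm hires before any of $1,2,3$ arrives with probability at least $\beta-o(1)$, where

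$$\beta=\int_\tau^1\frac{\tau(1-t)^3}{t^2}\,dt=\tau\Big(e-\frac32-3\tau+\frac{\tau^2}2\Big)>0.067.$$

This event does not depend on the ranks of $1,2,3$. Now put these candidates at the top, in the order $(1,2,3)$ or $(2,1,3)$. In the notation of Theorem 3, $a_1+a_2\le1-\beta+o(1)$. The argument for case (ii) gives $c\le1-\beta-1/e+o(1)\le0.566+o(1)$. □

Theorem 3 does not cover algorithms that compare observed values with predicted values. Whether such an algorithm, with control of the order, can combine perfect consistency with robustness $1/e$ is not settled here.
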